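# A Dichotomy for the Selection of Threshold Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rule selection, one chooses a subset of a given list of Horn rules so as to minimize the error on a data example, and possibly also the size of the subset. The problem is intractable in general. In applications, however, the candidates often arise from a few templates by varying numerical thresholds. We determine which families of templates make the problem tractable when every record has one value for each of a fixed set of scores and rules compare these scores with constants. Every fixed family that is closed under omitting comparisons falls into one of two cases. If the family is a *star* or a *terrain*, two simple syntactic conditions, then the entire Pareto front of error and size can be computed in polynomial time. Otherwise, it contains one of five small obstructions, error minimization is NP-hard, and the exact, Pareto, and bi-level problems are DP-complete or coNP-complete. The same criterion classifies Set Cover and Red-Blue Set Cover by axis-parallel boxes in every fixed dimension, according to which sides of the boxes may be bounded.

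---

Many rules used in entity resolution, data cleaning, and classification compare numerical scores with thresholds. A tool that generates such rules typically starts from a few patterns and instantiates each of them with many threshold values. The candidate set is then large but very regular, and a subset of it has to be chosen on the basis of labeled data.

Kolaitis, Popa, and Qian (2019) formalized this choice as the *rule selection problem* and showed that its single-objective, bi-objective, and bi-level versions are intractable. Their running example is the matching of authors in PubMed. It features candidates that differ in a threshold on the number of common coauthors or on the similarity of affiliations. Their lower bounds use rules of another kind, with either a new relation symbol for each rule or premises of unbounded length. They observe that ruling out both leaves only finitely many rules. That observation applies to rules without constants, so it leaves open the situation in their example. We therefore ask: *for which fixed collections of threshold patterns is rule selection tractable?*

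To illustrate the answer, suppose that each pair of author references has a name similarity $x$, an affiliation similarity $y$, and a number $z$ of common coauthors. Suppose also that each candidate rule places lower bounds on two of these scores, as in
$$x\ge 0.9\wedge y\ge 0.5,\qquad y\ge 0.7\wedge z\ge 2,\qquad x\ge 0.8\wedge z\ge 3 .$$
Although the three kinds of rules interact cyclically, an optimal selection can be found in polynomial time. The problem becomes NP-hard if a rule may bound all three scores, or if it may bound any two out of four scores. It stays tractable if the comparisons on $x$ and on $y$ may point in either direction. It becomes NP-hard if this freedom is extended to $z$.

**Summary of Results.** We consider records that have one value for each of finitely many scores. The *template* of a rule says which scores it bounds from below and which from above. A *rule language* is a family of templates closed under subsets. The language is fixed, while the candidate rules and the data example form the input. We classify all rule languages.

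There are two tractable kinds. In a *star*, every rule makes at most one comparison outside a central score, and at most one template has three comparisons. In a *terrain*, every rule with more than one comparison bounds two out of three designated scores, once each, and these rules bound one of the three scores in a single direction only. For both kinds, we compute in polynomial time all optimal trade-offs among false positives, false negatives, and size.

Every other language contains one of five obstructions. For each such language, the six decision problems of Kolaitis, Popa, and Qian have the same complexity as for arbitrary Horn rules of bounded length and arity. Table 1 collects these results.

## Related Work

Kolaitis, Popa, and Qian (2019) showed that error minimization has the same approximation properties as Red-Blue Set Cover (Carr et al. 2000) or Positive-Negative Partial Set Cover (Miettinen 2008), depending on the error measure. Chlamtáč, Makarychev, and Vakilian (2023) later obtained an $\tilde O(m^{1/3})$-approximation for $m$ sets. Our concern is exact solvability.

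Threshold rules are axis-parallel boxes, and the closest work treats individual shapes of boxes in the plane. Chan and Grant (2014) proved that Set Cover is APX-hard for horizontal and vertical strips, and gave a dynamic program for shapes such as bottomless rectangles. For Red-Blue Set Cover, Madireddy, Nandy, and Pandit (2021) gave a polynomial-time algorithm for intervals. They also proved hardness for strips and for rectangles anchored on two parallel lines. Abidha and Ashok (2022) proved hardness for axis-parallel lines and gave a polynomial-time algorithm for quadrants with a common orientation.

Our algorithm for stars extends these dynamic programs. Our second and third obstructions correspond to strips and to rectangles anchored on two lines. The first corresponds to octants, whose connection with planar graphs is due to Schnyder (1989); Bringmann, Cabello, and Emmerich (2017) used octants over a triangular grid in a hardness proof for volume maximization. We include short constructions for these three cases because we need them in a common form. To our knowledge, the algorithm for terrains, the last two obstructions, and the classification itself are new.

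In entity resolution, Chaudhuri et al. (2007) studied the design of unions of similarity joins from examples. If every conjunction of lower bounds is available and size is ignored, then error minimization is the monotone classification problem, which can be solved by maximum flow (Tao and Wang 2021). In rule selection, by contrast, only the listed candidates may be used.

## Basic Concepts and Selection Problems

**Records and data examples.** Fix a finite nonempty set $V$ of *scores*. The premise schema has one relation $\mathit{Cand}(w,\mathbf v)$, where $w$ is an identifier and $\mathbf v\in\mathbb Q^V$. The conclusion schema has one relation $\mathit{Match}(w)$. In a *data example* $(I,J)$, we require that $w$ is a key of the premise instance $I$ and that every identifier in the conclusion instance $J$ occurs in $I$.

The facts of $I$ are called *records*. A record is *positive* if its identifier occurs in $J$, and *negative* otherwise. We view records as points of $\mathbb Q^V$, and several records may occupy the same point. In entity resolution, $w$ names a pair of references, and $\mathit{Cand}$ is the result of the joins and filters shared by all rules.

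**Threshold rules.** A *comparison* has the form $s\ge t$ or $s\le t$, where $s\in V$ and $t\in\mathbb Q$. Its *literal* is $s^+$ or $s^-$, respectively. A *threshold rule* is a Horn formula
$$\mathit{Cand}(w,\mathbf v)\wedge c_1\wedge\dots\wedge c_k\rightarrow \mathit{Match}(w),$$
where the $c_i$ are comparisons with distinct literals. The set of these literals is its *template*, and its *size* is $k+1$. The rule *covers* the records that satisfy its comparisons. We identify it with the box that they define.

**Rule languages.** A *rule language* $\mathcal H$ is a family of templates closed under subsets. An *$\mathcal H$-rule* is a rule whose template is in $\mathcal H$. A template or rule is *proper* if it has at least two literals. *Reflecting* a score $s$, that is, replacing $s$ by $-s$, exchanges $s^+$ and $s^-$ and has no effect on complexity.

**Outcomes.** An instance consists of a finite set $\mathcal C$ of $\mathcal H$-rules and a data example. The *outcome* of $S\subseteq\mathcal C$ is the triple $(\mathit{fp},\mathit{fn},\mathit{size})$. Its entries are the number of covered negative records, the number of uncovered positive records, and the total size of the rules in $S$. Tuples are compared coordinatewise.

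Each problem has two versions. In the FP+FN version, every subset is feasible and its *error* is $\mathit{fp}+\mathit{fn}$. In the FP version, a subset is feasible if $\mathit{fn}=0$, its error is $\mathit{fp}$, and $\mathcal C$ is assumed to be feasible. The *value* of a feasible subset is the pair (error, size). The *Pareto front* is the set of minimal values. The *bi-level optimum* is the lexicographically least value.

**Definition 1** (Kolaitis, Popa, and Qian 2019). Given an instance, together with an integer $k$, a pair $(e,s)$, or a subset $S$, as appropriate:

- *Rule-Select* asks whether the minimum error is at most $k$.
- *Exact Rule-Select* asks whether the minimum error equals $k$.
- *Pareto Opt Solution* asks whether $S$ is feasible and its value is on the Pareto front.
- *Pareto Front Membership* asks whether $(e,s)$ is on the Pareto front.
- *Bi-level Opt Solution* asks whether $S$ is feasible and its value is the bi-level optimum.
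- *Bi-level Opt Value* asks whether $(e,s)$ is the bi-level optimum.

## The Classification of Rule Languages

**Definition 2.** Let $\mathcal H$ be a rule language.

- $\mathcal H$ is a *star* if there is a score $x$ such that every template has at most one literal that is not on $x$, and at most one template has three literals.
- $\mathcal H$ is a *terrain* if there are three scores such that every proper template consists of two literals on two distinct scores among them, and one of the three occurs with at most one sign in the proper templates.

**Theorem 1.** *Let $\mathcal H$ be a fixed rule language.*

- *If $\mathcal H$ is a star or a terrain, then all minimal outcomes of an instance, with a subset attaining each, can be computed in polynomial time. Hence the Pareto front can be constructed, and the problems of Definition 1 can be solved, in polynomial time.*
- *Otherwise, both versions of each problem of Definition 1 have the complexity shown in the last column of Table 1.*

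| Problem (FP or FP+FN) | Star or terrain | Any other language |
|---|---|---|
| Rule-Select | in P | NP-complete |
| Exact Rule-Select | in P | DP-complete |
| Pareto Opt Solution | in P | coNP-complete |
| Pareto Front Membership | in P | DP-complete |
| Bi-level Opt Solution | in P | coNP-complete |
| Bi-level Opt Value | in P | DP-complete |

*Table 1: Summary of results for a fixed rule language.*

The first part follows from Theorems 2 and 3, and the second from Theorems 4 and 5. We begin by identifying what a language must contain if it is neither a star nor a terrain.

**Definition 3.** An *obstruction* is one of the following sets of templates, up to renaming and reflecting scores. Here $x,y,z$ are distinct.

- (O1) $\{x^+,y^+,z^+\}$.
- (O2) Two templates that have two literals each and no common score.
- (O3) $\{x^+,x^-,\ell\}$ and $\{x^+,x^-,\ell'\}$, where $\ell\ne\ell'$ are literals not on $x$.
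- (O4) $\{z^+,y^-\}$, $\{x^+,z^-\}$, $\{y^+,x^-\}$.
- (O5) $\{z^+,y^-\}$, $\{x^+,z^+\}$, $\{y^+,z^-\}$, $\{x^-,y^+\}$.

**Proposition 1.** *A rule language that contains no obstruction is a star or a terrain.*

*Proof.* Suppose first that $\{x^+,x^-\}\in\mathcal H$ for some $x$. Since O2 is absent, no template has two literals outside $x$. Since O3 is absent, at most one template has three literals. Thus $\mathcal H$ is a star.

Otherwise, since O1 is absent, every proper template has exactly two literals, and they are on distinct scores. Since O2 is absent, these pairs of scores intersect pairwise. If they have a common element, then $\mathcal H$ is a star. If not, they are the three sides of a triangle on scores $x,y,z$. Suppose that $\mathcal H$ is not a terrain, so that each of $x,y,z$ occurs with both signs in proper templates. We find an obstruction.

For each score, the two sides through it carry templates that give it opposite signs. Indeed, both sides carry templates, and if all cross pairs agreed, the score would have only one sign. Note also that three templates, one on each side, form O4 up to reflection whenever they give every score both signs.

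Suppose that some side, say $yz$, carries two templates that differ in both literals. Take templates on the other two sides that give $x$ opposite signs, and reflect scores so that they become $\{x^+,z^+\}$ and $\{x^-,y^+\}$. If the pair on $yz$ is now $\{y^+,z^-\},\{y^-,z^+\}$, we have O5. Otherwise, the pair includes $\{y^-,z^-\}$, and we have O4.

In the remaining case, each side carries either one template or two templates with a common literal. On each side, the signs available at the two ends can therefore be combined freely. Choosing opposite signs at each of $x,y,z$ gives O4. ∎

## The Tractability of Stars and Terrains

Call a set of triples *adequate* if all its members are outcomes and every outcome is greater than or equal to one of them. The minimal members of an adequate set are exactly the minimal outcomes, so it suffices to compute such a set. Subsets attaining the triples are recovered by the usual back pointers.

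We make two simplifications. First, rules with the same non-proper template are nested, so at most one of them needs to be selected. There are at most $2|V|+1$ such templates. We try all choices, delete the records that the chosen rules cover, and add their false positives and sizes to the result. We may therefore assume that all candidates are proper. Second, after replacing numbers by their ranks, all score values and thresholds lie in $[n]=\{1,\dots,n\}$, where $n$ is at most the input length.

**Theorem 2.** *For every fixed star, an adequate set can be computed in polynomial time.*

*Proof.* Let $x$ be the central score. *Column* $c$ consists of the records with $x=c$. The *span* of a rule is the interval of values of $x$ in $[n]$ that it allows. Discard rules with empty span.

We divide the rules into groups. The rules with both $x^+$ and $x^-$ form one group and are called *interval rules*. Every other template forms its own group, called an $x^+$-group or an $x^-$-group. By the definition of a star, the comparisons outside $x$ within a group all have the same literal.

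Each group therefore has a linear order $\prec$ such that, if $\rho\prec\rho'$ and both spans contain $c$, then $\rho'$ covers every record of column $c$ that $\rho$ covers. (Interval rules with no third comparison come last.) Add to each group a least element $\bot$ that has span $[n]$ and size $0$ and covers nothing.

For $S\subseteq\mathcal C$, the *leader* of a group in column $c$ is its greatest member in $S\cup\{\bot\}$ whose span contains $c$. A record is covered by $S$ exactly when it is covered by a leader in its column. Call $S$ *lean* if each of its rules is a leader somewhere. Every set has a lean subset that covers the same records.

*The table.* A *state* $\theta$ chooses one member $\theta(g)$ of every $x^+$-group and $x^-$-group $g$. A pair of states $(\theta,\theta')$ is a *step at $c$* if the following holds for every $g$ with $\theta(g)\ne\theta'(g)$:

- if $g$ is an $x^+$-group, then $\theta(g)\prec\theta'(g)$ and the span of $\theta'(g)$ starts at $c$;
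- if $g$ is an $x^-$-group, then $\theta'(g)\prec\theta(g)$ and the span of $\theta(g)$ ends at $c$.

In each group, the greater of the two entries is *active*. The step *buys* it if the entries differ.

For $1\le i\le j\le n$, a member $\rho$ of the interval group, and states $\theta,\theta'$, let $X(i,j,\rho,\theta,\theta')$ be the set of triples derivable by the following clauses.

(a) Suppose that $c$ is in the span of $\rho$ and $(\theta,\theta')$ is a step at $c$. Then $X(c,c,\rho,\theta,\theta')$ contains the triple that lists the false positives and false negatives made jointly in column $c$ by $\rho$ and the active rules, and the size of the rules bought by the step.

(b) For $i\le k<j$, the set $X(i,j,\rho,\theta,\theta'')$ contains all sums of a triple in $X(i,k,\rho,\theta,\theta')$ and a triple in $X(k+1,j,\rho,\theta',\theta'')$.

(c) Suppose that $\rho\prec\rho'$ and the span of $\rho'$ is contained in $[i,j]$. Then $X(i,j,\rho,\theta,\theta')$ contains all triples in $X(i,j,\rho',\theta,\theta')+(0,0,\mathit{size}(\rho'))$. This clause *buys* $\rho'$.

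The output is the union of the sets $X(1,n,\bot,\theta,\theta')$ in which $\theta$ is $\bot$ on all $x^+$-groups and $\theta'$ is $\bot$ on all $x^-$-groups.

*Every output triple is an outcome.* Take a derivation tree and let $S$ be the set of rules that it buys. Its leaves correspond to the columns, and their steps form a chain $\theta_0,\dots,\theta_n$. The entry of an $x^+$-group starts at $\bot$ and increases exactly when a rule is bought, which happens at the left end of that rule's span. So the active entry is always the leader. The argument for $x^-$-groups is symmetric.

If a bought interval rule $\sigma$ has $c$ in its span, then it is bought on the path from the root to leaf $c$. Along this path, the argument $\rho$ increases at every purchase and is otherwise constant. Hence $\sigma$ is bought only once, and the argument at the leaf is at least $\sigma$. That argument lies in $S\cup\{\bot\}$ and has $c$ in its span, so it is the leader. The derived triple is thus the outcome of $S$.

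*The outcome of every lean set $S$ is output.* Let $\theta_c$ list the leaders of the $x^+$-groups in column $c$ and those of the $x^-$-groups in column $c+1$, with $\bot$ for columns $0$ and $n+1$. Then $(\theta_{c-1},\theta_c)$ is a step at $c$, and these steps buy exactly the non-interval rules of $S$.

Let $h(c)$ be the interval leader in column $c$. Suppose that $h(c)\succeq\rho$ for all $c\in[i,j]$, and that each such $h(c)\succ\rho$ has its span inside $[i,j]$. We claim that some derivation for $X(i,j,\rho,\theta_{i-1},\theta_j)$ uses $h(c)$ and $(\theta_{c-1},\theta_c)$ at each leaf $c$, and buys by (c) exactly the rules $h(c)\succ\rho$.

We use downward induction on $\rho$. By (b), split $[i,j]$ into single columns with leader $\rho$, which are handled by (a), and maximal runs of columns with greater leaders. Let $\sigma$ be a leader in such a run. Its span lies in $[i,j]$, and all columns in its span have leaders at least $\sigma$. Hence its span lies within the run. We may therefore apply (c) to the least leader of the run and then use the induction hypothesis. This proves the claim, and the case $[i,j]=[n]$, $\rho=\bot$ yields the outcome of $S$.

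*Running time.* The number of groups is fixed, so the table has polynomially many entries. No derivation buys a rule twice, so each entry has polynomially many triples. We fill the table by increasing $j-i$ and, for each interval, by decreasing $\rho$. ∎

A terrain need not have a score common to all rules, so the preceding sweep does not apply. Instead, we shrink a rectangle in the plane of two scores, in an order that depends on the solution. The algorithm searches for the order and the solution together.

**Theorem 3.** *For every fixed terrain, an adequate set can be computed in polynomial time.*

*Proof.* After renaming and reflecting, the three scores are $x,y,z$, and $z^-$ occurs in no candidate. Each record lies *over* a cell $(x,y)$ of the grid $[n]^2$. Two cells are *neighbors* if they are at distance $1$. For a set $A$ of cells, let $\bar A$ consist of the cells of $A$ and their neighbors.

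Call a rule *flat* if it compares $x$ and $y$, and *raised* otherwise. A raised rule $\rho$ covers the records with $z\ge t(\rho)$ that lie over a set $D(\rho)$, where $D(\rho)$ is the part of the grid in an axis-parallel half-plane. We first describe sets of rules of each kind separately.

*Flat rules as labelings.* Each of the four flat templates $\tau$ defines a product order $\le_\tau$ on the grid. The rule with template $\tau$ and thresholds $q$ covers the records over the cells $q'\ge_\tau q$. A *labeling* assigns a set of flat templates to each cell. A cell $q$ is *valid* if, for each $\tau$:

- if a neighbor $q'\le_\tau q$ carries $\tau$, then $q$ carries $\tau$;
- if $q$ carries $\tau$ and no such neighbor does, then the rule with template $\tau$ and thresholds $q$ is a candidate. In this case, $q$ *buys* that rule.

Validity and purchases at $q$ depend only on the labels of $q$ and its neighbors. If all cells are valid, then the cells carrying $\tau$ form an upward closed set, whose minimal elements are the cells that buy a $\tau$-rule. The bought rules therefore cover exactly the records over cells with nonempty labels. Conversely, every set of flat rules induces a labeling in which all cells are valid. This labeling buys a subset of those rules that covers the same records.

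*Raised rules as peelings.* Order the raised rules by increasing $t(\rho)$, breaking ties arbitrarily. Add a greatest element $\top$ of size $0$, with $t(\top)=\infty$ and $D(\top)=[n]^2$. A *side* of a rectangle of cells is its first or last row or column.

A *peeling* consists of rectangles $[n]^2=R_0\supset R_1\supset\dots\supset R_m=\emptyset$ and rules $\rho_1\preceq\dots\preceq\rho_m$ such that:

- $A_k=R_{k-1}\setminus R_k$ is a side of $R_{k-1}$, and $A_k\subseteq D(\rho_k)$;
- if $k<m$ and $\rho_k\neq\rho_{k+1}$, then $R_k\cap D(\rho_k)=\emptyset$.

The sets $A_k$ partition the grid. By the two conditions, $\rho_k$ is the least rule of the peeling whose half-plane contains a given cell of $A_k$. Hence *a record over $A_k$ is covered by the rules of the peeling if and only if it has $z\ge t(\rho_k)$.* This is where we use the assumption that $z$ has only one sign.

Conversely, let $S$ be a set of raised rules. Go through $S\cup\{\top\}$ in increasing order. For each rule $\rho$, as long as the current rectangle meets $D(\rho)$, remove a side contained in $D(\rho)$. Each cell is removed by the least rule whose half-plane contains it. The result is thus a peeling that uses only members of $S\cup\{\top\}$ and covers the same records as $S$.

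*The search graph.* For a rectangle $R$, let $\partial R$ consist of the cells in $R$ with a neighbor outside $R$ and the cells outside $R$ with a neighbor in $R$. If $A$ is a side of $R$, then
$$\partial(R\setminus A)\subseteq\partial R\cup\bar A,$$
and the right-hand set lies in at most nine rows and columns of the grid.

A labeling of a set of cells is *admissible* if, within each row and column, the cells carrying any given $\tau$ are upward closed under $\le_\tau$ among the labeled cells. Each row or column allows at most $(n+1)^4$ patterns. We can therefore enumerate the admissible labelings of $\partial R$ and of $\partial R\cup\bar A$ in polynomial time.

We build a directed acyclic multigraph. Its nodes are the triples $(R,\rho,\mu)$, where $R$ is a possibly empty rectangle, $\rho$ is a raised or dummy rule, and $\mu$ is an admissible labeling of $\partial R$. The source is $([n]^2,\bot,\emptyset)$, where $\bot$ is a least dummy rule with $D(\bot)=\emptyset$.

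Let $A$ be a side of $R$. There is an arc from $(R,\rho,\mu)$ to $(R\setminus A,\rho',\mu')$ for each admissible labeling $\nu$ of $\partial R\cup\bar A$, provided that:

- $\rho\preceq\rho'$ and $A\subseteq D(\rho')$, and $R\cap D(\rho)=\emptyset$ if $\rho\ne\rho'$;
- $\nu$ extends $\mu$ and $\mu'$, and all cells of $A$ are valid under $\nu$.

Declare a record over a cell $q\in A$ covered if $\nu(q)\neq\emptyset$ or its $z$-value is at least $t(\rho')$. The *weight* of the arc is a triple. Its first two entries count the resulting false positives and false negatives over $A$. Its third entry is the size of the flat rules bought in $A$, plus the size of $\rho'$ if $\rho'\ne\rho$.

The output is the set of total weights of paths from the source to nodes with empty rectangle. The graph has polynomial size and the total weights are polynomially bounded. Processing the nodes in topological order therefore computes the output in polynomial time.

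*Correctness.* Any $S\subseteq\mathcal C$ yields a peeling and a labeling in which all cells are valid. The restrictions of that labeling are admissible. We thus obtain a path whose weight is the outcome of a subset of $S$ that covers the same records.

Conversely, a path yields a peeling and partial labelings $\nu_1,\dots,\nu_m$. We show that these fit together. Suppose that $q\in\bar A_j\cap\bar A_k$ with $j<k$, and let $j\le l<k$. The set consisting of $q$ and its neighbors meets $A_k\subseteq R_l$. It also meets $A_j$, which is disjoint from $R_l$. Hence $q\in\partial R_l$, and so $\nu_l(q)=\nu_{l+1}(q)$. It follows that $\nu_j(q)=\nu_k(q)$.

Consequently, a single labeling of the grid agrees with every $\nu_k$ on $\bar A_k$, and all cells are valid under it. Take the flat rules that it buys together with the raised rules of the peeling. Every record and every such rule is accounted for on exactly one arc, so the weight of the path is the outcome of this set. ∎

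The minimal outcomes determine the optimum of every objective that is monotone in the three entries. For stars and terrains, one can therefore also maximize the $F_1$-score under a bound on size in polynomial time.

## The Hardness of Error Minimization

We reduce from Vertex Cover. A *representation* of a graph assigns a rule $B_v$ and a point $p_v$ to each vertex, and a point $p_{uv}$ to each edge. We require that $p_v$ lies in $B_v$ only, and that $p_{uv}$ lies in $B_u$ and $B_v$ only. A representation of a graph restricts to a representation of each subgraph.

Let $T_N$ be the triangular grid whose vertices are the pairs $(r,i)\in[N]^2$ with $r\equiv i\pmod 2$. Its edges join $(r,i)$ to $(r,i+2)$ and to $(r+1,i\pm1)$. We call $r$ the *row* of $(r,i)$.

**Proposition 2.** *For each obstruction, a representation of $T_N$ can be computed in time polynomial in $N$, using only templates of that obstruction. In particular, all its rules have the same size.*

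*Proof.* Let $L=4N+4$. Scores that are not mentioned are set to $0$.

**O1.** Identify $(r,i)$ with the integer vector $\big(\frac{r+i}2,\frac{r-i}2,-r\big)$, whose coordinates sum to zero. For such a vector $a$, put $\varphi_j(a)=Na_j+a_{j+1}$, with indices modulo $3$. Each coordinate varies by less than $N$ over $T_N$, so $a_j>b_j$ implies $\varphi_j(a)>\varphi_j(b)$. With maxima taken coordinatewise, let
$$B_a=\{p:p\ge\varphi(a)\},\qquad p_a=\varphi(a),\qquad p_{ab}=\max(\varphi(a),\varphi(b)).$$

Every vertex $c\ne a$ exceeds $a$ in some coordinate, so $p_a\notin B_c$. For an edge $ab$, the vector $m=\max(a,b)$ has sum $1$, and $\{a,b\}=\{m-e_j,m-e_{j+1}\}$ for some $j$, where the $e_j$ are the unit vectors. Let $c$ be a third vertex. If $c$ exceeds $m$ in some coordinate, then $p_{ab}\notin B_c$. Otherwise, $c=m-e_{j+2}$. Then $\varphi_j(c)=Nm_j+m_{j+1}$ exceeds both $\varphi_j(a)$ and $\varphi_j(b)$, so again $p_{ab}\notin B_c$.

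**A sufficient condition.** For O2, O4, and O5, we construct rules $B_{r,i}$ and points $P_r(u)$ and $Q_r(u)$, for $r\in[N]$ and rational $1\le u\le N$, such that
$$
\begin{aligned}
P_r(u)\in B_{r',i}&\iff r'=r\ \text{ and }\ |u-i|\le1,\\
Q_r(u)\in B_{r',i}&\iff r'\in\{r,r+1\}\ \text{ and }\ |u-i|\le1 .
\end{aligned}\tag{$*$}
$$
This gives a representation. We use $P_r(i)$ for the vertex $(r,i)$, the point $P_r(i+1)$ for its edge to $(r,i+2)$, and $Q_r(i\pm\frac12)$ for its edge to $(r+1,i\pm1)$.

**O2.** A template with two literals can confine a numerical parameter to any interval. For $\{x^+,x^-\}$, the parameter is $x$. Otherwise, the template is $\{x^+,y^-\}$ after reflection, and we use only points with $x=y$. The two templates of O2 thus control independent parameters $\xi_0$ and $\xi_1$, whose indices we read modulo $2$.

Let $B_{r,i}$ be the rule $|\xi_r-rL-i|\le1$. Both $P_r(u)$ and $Q_r(u)$ have $\xi_r=rL+u$. The former has $\xi_{r+1}=0$, and the latter has $\xi_{r+1}=(r+1)L+u$. Condition $(*)$ is immediate.

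**O3.** If $\ell$ and $\ell'$ are on one score, they are $y^+$ and $y^-$. Otherwise, they are $y^+$ and $z^-$ after reflection, and we use only points with $z=y$. In either case we can work in the $(x,y)$-plane. Define $B_{r,i}$ by
$$
\begin{aligned}
rL-i-1&\le x\le(r+1)L+i+1, & y&\ge i-1 &&\text{for even } r,\\
rL+i-1&\le x\le(r+1)L-i+1, & y&\le i+1 &&\text{for odd } r.
\end{aligned}
$$
For $0\le u,u'\le N+1$, let $Z_r(u,u')$ be $((r+1)L+u,\,u')$ for even $r$ and $((r+1)L-u',\,u)$ for odd $r$. Its $x$-coordinate excludes all rows other than $r$ and $r+1$. For both parities, substitution gives
$$
\begin{aligned}
Z_r(u,u')\in B_{r,i}&\iff u-1\le i\le u'+1,\\
Z_r(u,u')\in B_{r+1,j}&\iff u'-1\le j\le u+1 .
\end{aligned}
$$
Indices in consecutive rows have opposite parities. We may therefore use $Z_r(i-\frac12,i+\frac12)$ for the vertex $(r,i)$ and $Z_r(i-\frac12,i+\frac52)$ for its edge to $(r,i+2)$. For its edge to $(r+1,i\pm1)$, we use $Z_r(u,u)$ with $u=i\pm\frac12$.

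**O4 and O5.** A *spiral* is a simple axis-parallel path in $(x,y,z)$-space, together with a rule $W_r$ for each of its segments. The path has integer corners $q_0,q_1,\dots$, and consecutive segments are perpendicular. The rule $W_r$ must satisfy two conditions:

- it has one comparison on each of the two scores that are constant on the segment $q_{r-1}q_r$, with these constants as thresholds;
- it meets the path in exactly that segment.

Both obstructions have spirals with more than $N$ segments. We describe them in rounds $k=0,\dots,N$. For O4, round $k$ starts at $(k,k,k)$ and proceeds as follows.

| Segment ends at | Rule |
|---|---|
| $(k+1,\,k,\,k)$ | $z\ge k,\ \ y\le k$ |
| $(k+1,\,k+1,\,k)$ | $x\ge k+1,\ \ z\le k$ |
| $(k+1,\,k+1,\,k+1)$ | $y\ge k+1,\ \ x\le k+1$ |

In each line, the first comparison fails everywhere before the segment, and the second fails everywhere after it.

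For O5, let $M=N+2$. Round $k$ starts at $(k-M,k,k)$ and proceeds as follows.

| Segment ends at | Rule |
|---|---|
| $(M-k,\,k,\,k)$ | $z\ge k,\ \ y\le k$ |
| $(M-k,\,k+1,\,k)$ | $z\ge k,\ \ x\ge M-k$ |
| $(k+1-M,\,k+1,\,k)$ | $y\ge k+1,\ \ z\le k$ |
| $(k+1-M,\,k+1,\,k+1)$ | $y\ge k+1,\ \ x\le k+1-M$ |

The first and third lines are checked as before. For the second, $z\ge k$ holds exactly from the start of round $k$ onward. On that part of the path, $x$ attains its maximum $M-k$ only on this segment. For the fourth, $y\ge k+1$ holds exactly from the start of the third segment onward. On that part, $x$ attains its minimum $k+1-M$ only on this segment.

We now expand each segment of a spiral into a row of $T_N$. For a score $s$ of $W_r$, let $\varepsilon_{r,s}\in\{\pm1\}$ be its sign in $W_r$. A vector $\delta\in\{\pm1\}^3$ *balances* $W_r$ if $\varepsilon_{r,s}\delta_s$ is $1$ for one score of $W_r$ and $-1$ for the other.

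Choose $\delta^1,\dots,\delta^N$ so that $\delta^r$ balances both $W_r$ and $W_{r+1}$, and $\delta^{r+1}$ agrees with $\delta^r$ on the scores of $W_{r+1}$. This can be done inductively, because consecutive rules share exactly one score. Once $\delta^r$ is fixed on the scores of $W_r$, its third coordinate can be chosen to balance $W_{r+1}$. Put
$$Q_r(u)=Lq_r+u\delta^r,\qquad P_r(u)=L\,\frac{q_{r-1}+q_r}{2}+u\delta^r,$$
$$B_{r,i}=\{p:\ \varepsilon_{r,s}\,(p_s-Q_r(i)_s)\ge-1\ \text{ for both scores } s \text{ of } W_r\}.$$
The rule $B_{r,i}$ has the same template as $W_r$.

The points $P_r(u)$, $Q_r(u)$, and (for $r>1$) $Q_{r-1}(u)$ agree on the scores of $W_r$. Since $\delta^r$ balances $W_r$, each of them lies in $B_{r,i}$ exactly when $u-i\ge-1$ and $i-u\ge-1$.

In all other cases of $(*)$, the corner or midpoint that defines the point $p$ lies off segment $r'$. It therefore violates the comparison of $W_{r'}$ on some score $s$, by at least $\frac12$. Hence
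$$\varepsilon_{r',s}\,(p_s-Q_{r'}(i)_s)\le -L/2+2N=-2,$$
so $p\notin B_{r',i}$. This proves $(*)$. ∎

Write $\mathrm{vc}(G)$ for the minimum size of a vertex cover of $G$. The next proposition uses the standard technique of embedding and subdividing, as in Clark, Colbourn, and Johnson (1990). We need a form that tracks the optimum exactly.

**Proposition 3.** *Given a graph $G$, one can compute in polynomial time a grid $T_N$, a subgraph $G'$ of it, and an integer $c$ such that $\mathrm{vc}(G')=\mathrm{vc}(G)+c$. Moreover, a vertex cover of $G$ of size $k$ can be converted in polynomial time into a vertex cover of $G'$ of size $k+c$.*

*Proof.* Garey, Johnson, and Stockmeyer (1976) make $G$ planar by replacing each crossing in a drawing with a fixed gadget. Each gadget increases $\mathrm{vc}$ by exactly $13$, and every cover extends by $13$ vertices per gadget.

Next, consider *splitting* a vertex $v$, that is, replacing it by a path $v'v^*v''$ and distributing its edges between $v'$ and $v''$. A cover extends by one vertex: replace $v$ by $v'$ and $v''$ if $v$ is present, and add $v^*$ otherwise. Conversely, a cover of the new graph either contains at least two of the three new vertices, which can be replaced by $v$, or contains only $v^*$, which can be dropped. Thus splitting increases $\mathrm{vc}$ by exactly $1$. Subdividing an edge twice is a special case.

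By repeatedly splitting off two consecutive edges at a vertex, we reduce the maximum degree to at most $4$ while preserving planarity. Such a graph can be drawn in polynomial time on a square grid of polynomial size, with its edges as internally disjoint grid paths (Valiant 1981; Tamassia and Tollis 1989). Scale the drawing by $4$, so that all these paths have even length, and add to the grid the diagonals from $(a,b)$ to $(a+1,b+1)$.

Each path contains a grid edge of the form $(4a+1,4b)(4a+2,4b)$ or $(4a,4b+1)(4a,4b+2)$. In each path, replace one such edge by a detour through $(4a+2,4b+1)$ or $(4a+1,4b+2)$, respectively. The detour vertices are distinct and were unused. Every edge has now been subdivided an even number of times. Finally, the map $(a,b)\mapsto(b,2a-b)$, followed by a translation with even coordinates, embeds the result in a grid $T_N$ of polynomial size. ∎

**Theorem 4.** *Let $\mathcal H$ be a fixed rule language that is neither a star nor a terrain. In both versions, Rule-Select is NP-complete and Exact Rule-Select is DP-complete.*

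*Proof.* Outcomes are computable in polynomial time, which gives membership in NP and in DP.

By Proposition 1, $\mathcal H$ contains an obstruction. Given $G$, compute $G'$ and $c$ by Proposition 3, and represent $G'$ by Proposition 2. Let $h$ be the number of vertices of $G'$, and let $\gamma$ be the common size of the rules. The candidates are the rules $B_v$. Place one negative record at each $p_v$ and $h+1$ positive records at each $p_{uv}$. (Private negative facts and cloned positive facts are also used by Kolaitis, Popa, and Qian.)

Identify sets of rules with sets of vertices. Then:

- a vertex cover $S$ has outcome $(|S|,0,\gamma|S|)$;
- every other set has more than $h$ false negatives.

In both versions, the minimum error is therefore $\mathrm{vc}(G')=\mathrm{vc}(G)+c$. Deciding $\mathrm{vc}(G)\le k$ is NP-hard (Karp 1972). Deciding $\mathrm{vc}(G)=k$ is DP-hard, since it is Exact Clique on the complement graph (Papadimitriou and Yannakakis 1982). ∎

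## The Hardness of Bi-Objective and Bi-Level Minimization

**Theorem 5.** *Let $\mathcal H$ be a fixed rule language that is neither a star nor a terrain. The following hold in both versions.*

- *Pareto Opt Solution and Bi-level Opt Solution are coNP-complete.*
- *Pareto Front Membership and Bi-level Opt Value are DP-complete.*

*Proof.* A better subset certifies that a given subset is not optimal. A pair is optimal when some subset attains it and none improves on it. This gives membership in coNP and in DP.

For hardness, we use the instance from the proof of Theorem 4. Its values with error at most $h$ are exactly the pairs $(j,\gamma j)$ with $\mathrm{vc}(G')\le j\le h$. For $j\le h$, the pair $(j,\gamma j)$ is therefore on the Pareto front exactly when $j=\mathrm{vc}(G')$, and the same condition characterizes the bi-level optimum. If $k$ is at most the number of vertices of $G$, then $k+c\le h$. Taking $j=k+c$ reduces the question whether $\mathrm{vc}(G)=k$ to the last two problems.

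Likewise, a vertex cover of $G'$ is Pareto optimal, or bi-level optimal, exactly when it is a minimum cover. By the second part of Proposition 3, it remains to recall that testing whether a given cover of an arbitrary graph is minimum is coNP-hard. Indeed, given $G_0$ with $m$ vertices and $k<m$, add $m-k-1$ independent vertices adjacent to all old vertices. Every cover contains all old vertices or all new vertices. Hence the old vertices form a minimum cover if and only if $\mathrm{vc}(G_0)>k$. ∎

This completes the proof of Theorem 1. We record its form for similarity rules, which use lower bounds only, and its consequence for geometric covering.

**Corollary 1.** *Let $\mathcal H$ be a fixed rule language with positive literals only. If every template has at most two literals and every two proper templates share a score, then the Pareto front can be constructed in polynomial time. Otherwise, error minimization is NP-hard.*

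*Proof.* Each of O3, O4, and O5 uses some score with both signs. So the stated condition holds exactly when $\mathcal H$ contains no obstruction. If it holds, apply Proposition 1 and Theorem 1. If it fails, the reduction in Theorem 4 applies. ∎

**Corollary 2.** *Fix a rule language $\mathcal H$. Set Cover, Red-Blue Set Cover, and Positive-Negative Partial Set Cover, for given points and given boxes with templates in $\mathcal H$, are solvable in polynomial time if $\mathcal H$ is a star or a terrain. Otherwise, all three are NP-hard.*

*Proof.* The algorithms work unchanged if every rule is given size $1$. For hardness, use one copy of each point $p_{uv}$ and, for the last two problems, the points $p_v$ as red or negative points. The optimum is $\mathrm{vc}(G')$ in each case. For the third problem, note that adding an endpoint of an uncovered edge never increases the cost. ∎

Our model requires that each identifier has one vector of scores and that rules differ only in their comparisons. The tractable cases do not all survive the removal of either requirement.

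**Proposition 4.** *Both versions of Rule-Select are NP-hard in each of the following settings.*

- *All rules have template $\{x^+,y^+\}$, but $w$ need not be a key.*
- *The templates are $\{x^+,y^+\}$, $\{y^+,z^+\}$, and $\{z^+,x^+\}$, and their rules have an additional premise atom $F_0(w)$, $F_1(w)$, and $F_2(w)$, respectively.*

*Proof.* In the first setting, give vertex $j$ the rule $x\ge j\wedge y\ge-j$. Add the fact $\mathit{Cand}(w,j,-j)$ for every identifier $w$ that this rule should derive. No other rule matches that fact, so this realizes the incidences used in Theorem 4.

In the second setting, write $s_0,s_1,s_2$ for $x,y,z$, and read the indices of scores and filters modulo $3$. Let $f_j(u)=(-1)^j(jL+u)$, where $L=4N+4$. Let $B_{r,i}$ require $F_r$ and $s_j\ge f_j(i)-1$ for $j=r,r+1$. Both $P_r(u)$ and $Q_r(u)$ have $s_j=f_j(u)$ for $j=r,r+1,r+2$. The former satisfies only $F_r$, and the latter only $F_r$ and $F_{r+1}$.

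In the intended rows, the two comparisons say that $|u-i|\le1$. Any other row is excluded either by its filter or because the pairs $\big((-1)^rr,\,(-1)^{r+1}(r+1)\big)$ are pairwise incomparable and $L>2N+1$. Thus $(*)$ holds, and the proof of Theorem 4 applies. ∎

## Concluding Remarks

We classified the exact complexity of rule selection for every fixed, subset-closed language of threshold rules over single-valued scores. Error minimization, Pareto optimization, and bi-level optimization have the same boundary between tractable and intractable languages.

Several questions remain. Our polynomials have high degree, and a practical algorithm for terrains would need a more economical set of states. We have not classified the approximability of the hard languages, or the languages whose templates carry their own filters. Finally, our lower bounds use carefully chosen candidate lists. If every choice of thresholds is a candidate, our algorithms still apply, but further cases of error minimization become tractable, monotone classification among them. A dichotomy for that variant is open.
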